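# Nearly Optimal Linear Programs for Causal Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size of linear programs (LPs) that compute sharp bounds on causal queries under unobserved confounding. The pruned LP of Shridharan and Iyengar (2023) can be doubly exponential in the number of context variables, even on very simple graphs. We replace it by a network flow LP whose size is governed by a simple graph parameter, the context width. The new LP is never more than twice as large, and it can be exponentially smaller. We then prove, for every graph, a lower bound in terms of the same parameter that applies to every equivalent LP. For graphs with a bounded number of confounded variables, the two bounds characterize when an LP of size polynomial in the data exists. For instrumented treatments, the lower bound persists when the data are promised to fit the graph. We also disprove the dual integrality conjecture of Shridharan and Iyengar.

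## 1 Introduction

How large must an LP be if it is to tell us, as precisely as the data allow, what an intervention on $V_I$ would do to the outcomes $V_O$ of a unit with known context $V_A$?

Consider a patient who visits a clinic twice and is assigned each time to one of 32 physicians at random. The first physician $Z_1$ chooses a treatment $T_1$. The second physician $Z_2$ sees $Z_1$ and $T_1$ and chooses $T_2$. The outcome $Y$ depends on both treatments, and an unobserved confounder affects $T_1$, $T_2$ and $Y$. Written in bits, this problem has 13 variables and a data table with 8192 entries. The pruned LP of Shridharan and Iyengar (2023) has at least $2^{1024}$ variables. The LP in this paper has fewer than $2\times10^6$ and gives the same bounds.

Balke and Pearl (1994) computed sharp bounds by an LP over response functions, and Sachs et al. (2023) identified a large class of graphs to which this method applies. Shridharan and Iyengar (2023) merged the response functions that induce the same map from contexts to observations. They call these maps *hyperarcs*. Later work uses column generation (Arroyo et al., 2025) and asks for which graphs the problem is linear (Bellot, 2026). For the instrumental variable graph, there are formulations whose size is linear in the number of instrument values (Richardson and Robins, 2014; Song et al., 2024; Kolesár et al., 2026). They glue the instrument arms together along the response function of the outcome. Our construction extends that idea to all graphs in the class.

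Less is known about lower bounds. Boushehrian et al. (2026) show that closed form instrumental variable bounds need exponentially many terms, which does not exclude small LPs with auxiliary variables. Such LPs are excluded for the correlation polytope of Bell experiments (Pitowsky, 1991) by Fiorini et al. (2015), and Aboulker et al. (2019) relate their size to treewidth. Stable set polytopes appear in causal inference in the exclusivity graph method (Poderini et al., 2020). We know of no earlier lower bound that applies graph by graph.

We prove the following.

- **(a)** Hyperarcs are the paths of a network, so sharp bounds can be computed by a flow LP. Its size is at most $2^n3^{|B|2^{w+d}}$. Here $n$ is the number of variables, $|B|$ is the number of confounded variables, $w$ is the context width, and $d$ is an in-degree among the confounded variables.
- **(b)** For every graph, every equivalent LP has size $2^{\Omega(2^w/\beta^3)}$, where $\beta=\min\{|B|,w+1\}$. The factor $2^{w+d}$ in (a) is also attained, for all $w\ge 0$ and $d\ge1$.
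- **(c)** For instrumented treatments, the lower bound extends to LPs that need to be correct only on data that fit the graph. Computing the bound on such data is NP-hard.
- **(d)** The dual of the pruned LP need not have an integral optimal solution.

Section 2 sets up the problem and states the main theorem. Sections 3 to 6 prove (a) to (d) in turn, and Section 7 describes what remains open. The appendix states the outside results that we use.

## 2 Causal Inference Problems

Let $G$ be a directed acyclic graph on binary variables $V_1,\dots,V_n$, numbered in topological order. We use the setting of Shridharan and Iyengar (2023).

**Assumption 1.** The indices are partitioned as $A\cup B$. The variables $V_A$ have no observed parents. The variables $V_B$ share an unrestricted unobserved confounder that is independent of $V_A$.

We call $a\in\{0,1\}^A$ a *context* and $v\in\{0,1\}^B$ an *outcome*. The data are the $2^n$ numbers $p_{v.a}=\mathbb P(V_B=v\mid V_A=a)$. The query is
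$$\mathcal Q=\mathbb P\big(V_O(V_I=q_I)=q_O\mid V_A=q_A\big),$$
where $O,I\subseteq B$ are disjoint and $O\neq\emptyset$.

A *response* $r=(f_j)_{j\in B}$ consists of one function $f_j:\{0,1\}^{pa(V_j)}\to\{0,1\}$ for each $j\in B$. Let $R$ be the set of responses, and let $F(a,r)$ be the outcome that $r$ produces in context $a$. Let $\chi(r)$ be the table with entries $\chi(r)_{v.a}=\mathbf 1\{F(a,r)=v\}$. Let $R_{\mathcal Q}$ be the set of responses that produce $V_O=q_O$ in context $q_A$ under the intervention. The sharp bounds are
$$\alpha_L/\alpha_U=\min/\max\Big\{\sum_{r\in R_{\mathcal Q}}\mu_r:\ \sum_r\mu_r\chi(r)=p,\ \sum_r\mu_r=1,\ \mu\ge0\Big\}.\tag{1}$$
These LPs are feasible exactly when $p$ lies in the polytope $P_G=\operatorname{conv}\{\chi(r):r\in R\}$. We call such data *compatible*.

A *valid hyperarc* is a map $h=F(\cdot,r)$. Let $H$ be the set of valid hyperarcs, and let $R_h$ be the set of responses that induce $h$. All responses in $R_h$ have the same column in (1). They can therefore be merged into one variable, with cost
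$$c_h^L=\mathbf 1\{R_h\subseteq R_{\mathcal Q}\}\quad\text{or}\quad c_h^U=\mathbf 1\{R_h\cap R_{\mathcal Q}\ne\emptyset\}\tag{2}$$
in the minimization or the maximization, respectively. This is the *pruned LP* of Shridharan and Iyengar (2023).

**Definition 2 (Formulation).** A *formulation* is an LP in which $p$ enters only through the right-hand sides, and does so affinely. Its *size* is its number of inequalities. It is *exact* for $\alpha_L$ if it has value $\alpha_L$ for every $p\in P_G$ and is infeasible for every other $p$. The least size of an exact formulation is $\operatorname{size}(G,\mathcal Q)$.

Both (1) and the pruned LP are exact, with sizes $|R|$ and $|H|$. For $j\in B$, let $A_j\subseteq A$ index the context parents of $V_j$, and let $d_j$ be the number of its parents in $V_B$. Since $V_j$ can be any function of its context parents, $|H|\ge2^{2^{|A_j|}}$. We will see that many of these parents need not contribute to the second exponent.

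**Definition 3 (Context Width).** For $j\in B$, let
$$S_j=\bigcap\{A_k:\ k\in B,\ |A_k|\ge|A_j|\}.$$
The *context width* of $G$ is $w=\max_{j\in B}|A_j\setminus S_j|$. We also put $d=\max\{d_j:A_j\ne A\}$, with $d=0$ if there is no such $j$, and $\beta=\min\{|B|,w+1\}$.

The width is zero exactly when the sets $A_j$ are nested, as in the clinic example. A graph with two confounded variables that read disjoint sets of $k$ context variables has width $k$.

**Theorem 4 (Main Theorem).** There is an absolute constant $\gamma>0$ such that, for every graph satisfying Assumption 1 and every query,
$$2^{\gamma2^w/\beta^3}\ \le\ \operatorname{size}(G,\mathcal Q)\ \le\ \min\big\{2|H|,\ 2^n\,3^{|B|2^{w+d}}\big\}.$$
The same bounds hold for $\alpha_U$.

Taking logarithms twice gives, for every graph,
$$w-3\log_2(w+1)-O(1)\ \le\ \log_2\log_2\operatorname{size}(G,\mathcal Q)\ \le\ w+d+\log_2(3n).\tag{3}$$
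When $|B|$ is bounded, $\log_2\operatorname{size}(G,\mathcal Q)$ lies between $\Omega(2^w)$ and $n+O(2^w)$. In that case, exact formulations of size polynomial in the data exist if, and only if, $2^w=O(n)$.

## 3 Compressing the LP

Consider first the graph in which all context variables point to $X$, and $X$ points to $Y$. Build a hyperarc one context at a time. A new pair $(x,y)$ conflicts with the earlier ones only if the same $x$ has already appeared with a different $y$. It is therefore enough to remember whether each of $f_Y(0)$ and $f_Y(1)$ is $0$, $1$ or still unknown. This takes nine states, however many contexts there are.

We now do the same for a general graph. The passage from such a dynamic program to an LP is a standard technique (Martin et al., 1990).

### 3.1 Valid Hyperarcs as Paths

The sets $S_j$ form a chain, so we can order $A$ to make each of them an initial segment. List the contexts $a^1,\dots,a^K$, where $K=2^{|A|}$, lexicographically in this order. In each coordinate, rank the value prescribed by $q_A$ second. Then $a^K=q_A$, and contexts that agree on a set $S_j$ are consecutive.

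An *entry* is a pair $(j,\pi)$ with $j\in B$ and $\pi\in\{0,1\}^{pa(V_j)}$. A response is an arbitrary assignment of bits to all entries. The entry $(j,\pi)$ is *available* at $a$ if $\pi$ and $a$ agree on $A_j$.

Let $\tau(a,v)$ be the partial assignment that gives the value $v_j$ to the entry $(j,(a,v)_{pa(V_j)})$, for each $j\in B$. It involves only entries available at $a$. By induction along the topological order, $F(a,r)=v$ if, and only if, $r$ extends $\tau(a,v)$.

Let $L_t$ be the set of entries that are available both at one of $a^1,\dots,a^t$ and at one of $a^{t+1},\dots,a^K$. In particular, $L_0=L_K=\emptyset$. We build a layered network whose nodes in layer $t$ are partial assignments on $L_t$.

> **Algorithm 1.** Layer $0$ contains only the empty assignment. For $t=1,\dots,K$, take each node $\sigma$ of layer $t-1$ and each outcome $v$ such that $\tau(a^t,v)$ is consistent with $\sigma$. Add an arc with label $v$ from $\sigma$ to the node $(\sigma\cup\tau(a^t,v))|_{L_t}$ of layer $t$, creating that node if necessary.

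**Lemma 5 (Paths).** Reading the labels gives a bijection between the paths from layer $0$ to layer $K$ and the valid hyperarcs.

*Proof.* We show by induction on $t$ that $v^1,\dots,v^t$ label a path from layer $0$ exactly when the assignments $\tau(a^i,v^i)$, $i\le t$, are consistent, and that this path ends at the restriction of their union to $L_t$.

Take an entry assigned before step $t$. If it is assigned again at step $t$, or if it belongs to $L_t$, then it belongs to $L_{t-1}$. The node in layer $t-1$ therefore records everything needed to test consistency at step $t$ and to form the next restriction. This proves the induction step.

For $t=K$, the assignments are consistent exactly when some response extends all of them, that is, when $a^t\mapsto v^t$ is a valid hyperarc. A path is determined by its labels. ∎

### 3.2 Computing $c_h^L$ and $c_h^U$

For an outcome $v'$ with $v'_I=q_I$, let $\tau'(v')$ be $\tau(q_A,v')$ with the entries of the variables $V_I$ removed. A response produces $v'$ under the intervention exactly when it extends $\tau'(v')$.

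**Lemma 6 (Costs).** Suppose the last arc of the path of $h$ leaves $\sigma$ and has label $v$. Then $c_h^L$ is the minimum, and $c_h^U$ the maximum, of $\mathbf 1\{v'_O=q_O\}$ over all $v'$ such that $v'_I=q_I$ and $\tau'(v')$ is consistent with $\sigma\cup\tau(q_A,v)$.

*Proof.* Some $r\in R_h$ produces $v'$ under the intervention exactly when $\tau'(v')$ is consistent with $\bigcup_t\tau(a^t,h(a^t))$. Every entry of $\tau'(v')$ is available at $a^K$. If such an entry was assigned before step $K$, it lies in $L_{K-1}$, and $\sigma$ records its value. The lemma now follows from (2). ∎

**Remark 7.** Shridharan and Iyengar (2023, Section 3.2) give a different test for $c_h^L$, which can fail when there is a mediator. Take the arcs $Z\to M$, $X\to M$ and $M\to Y$, with $V_A=\{Z\}$. The hyperarc $z\mapsto(X,M,Y)=(0,z,1)$ forces $f_Y\equiv1$. So $c_h^L=1$ for the query $\mathbb P(Y(X=1)=1\mid Z=1)$. Their test returns $0$, because $X=1$ never occurs. On the data generated by this hyperarc, the closed form in their Section 4 gives the lower bound $0$, while the sharp value is $1$. Lemma 6 covers such graphs.

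### 3.3 The Flow LP

Give each arc $e$ of the last layer the cost $c_e^L$ or $c_e^U$ of Lemma 6, and give all other arcs cost zero. Let $E(t,v)$ be the set of arcs into layer $t$ with label $v$. The *flow LP* is
$$\begin{aligned}\min/\max\quad&\sum_e c_e^{L/U}\varphi_e\\ \text{s.t.}\quad&\varphi\ge0\text{ is a unit flow from layer }0\text{ to layer }K,\\&\sum_{e\in E(t,v)}\varphi_e=p_{v.a^t}\quad\text{for all }t,v.\end{aligned}\tag{4}$$

**Theorem 8 (Upper Bound).** The LP (4) is exact. It has at most $2^n3^\ell$ variables, where
$$\ell=\sum_{j\in B:\,A_j\ne A}2^{d_j+|A_j\setminus S_j|}\le|B|\,2^{w+d}.$$
It can be constructed in time polynomial in $2^n$ and its number of variables. All but at most $2|H|$ of its inequalities can be dropped.

In the clinic example, $T_1$ contributes $1$ to $\ell$ and $Y$ contributes $4$. This gives at most $2^{13}3^5<2\times10^6$ variables.

*Proof.* The unit flows in a layered network are the convex combinations of its paths. By Lemmas 5 and 6, the path of $h$ has the same cost and the same data coefficients as $h$ has in the pruned LP. Hence (4) is exact.

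Next we bound $|L_t|$. If $A_j=A$, each entry of $V_j$ is available at only one context, so it is not in $L_t$. Otherwise, suppose $(j,\pi)\in L_t$. The contexts that agree with $\pi$ on $S_j$ are consecutive, and they include one of index at most $t$ and one of index greater than $t$. So $\pi$ agrees with $a^t$ on $S_j$. This leaves at most $2^{d_j+|A_j\setminus S_j|}$ choices of $\pi$.

Thus $|L_t|\le\ell$, each layer has at most $3^\ell$ nodes, and there are at most $2^{|A|}3^\ell2^{|B|}$ arcs. Algorithm 1 and Lemma 6 take time polynomial in $2^n$ for each arc.

Finally, if a node has only one outgoing arc, nonnegativity on that arc follows from flow conservation and nonnegativity in the earlier layers. To count the remaining arcs, consider the tree of initial segments of paths. It has $|H|$ leaves, because every consistent partial assignment extends to a response. In a tree with $|H|$ leaves, fewer than $2|H|$ edges leave nodes with two or more children. Distinct network nodes are the ends of distinct initial segments, with the same out-degrees. So fewer than $2|H|$ inequalities remain. ∎

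This proves the upper bound in Theorem 4. Table 1 gives the counts for four benchmark graphs of Shridharan and Iyengar (2023), each with two context variables.

| Graph | Pruned LP variables | Arcs in layers 1 to 4 | Flow LP variables |
|---|---:|---|---:|
| Example A | 2,304 | 32, 96, 32, 96 | 256 |
| Example D | 9,437,184 | 64, 192, 64, 192 | 512 |
| Example F | 57,600 | 16, 240, 16, 240 | 512 |
| Example G | 9,216 | 32, 96, 32, 96 | 256 |

*Table 1. Sizes of the two LPs. Shridharan and Iyengar report that their LP for Example D is too large to solve.*

The same network handles an additional observation $V_W=q_W$ with $W\subseteq B$. Multiply the cost of each last arc by $\mathbf 1\{v_W=q_W\}$, where $v$ is its label. Then divide the optimal value by $\mathbb P(V_W=q_W\mid V_A=q_A)$, which is known from the data and assumed positive.

## 4 Lower Bounds on the Size of the LP

An exact formulation, with $p$ treated as a variable, describes a polyhedron that projects onto $P_G$. So $\operatorname{size}(G,\mathcal Q)$ is at least the extension complexity $\operatorname{xc}(P_G)$; see the appendix. We bound the latter by finding a stable set polytope $\operatorname{STAB}(\Gamma)$ inside $P_G$.

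All our faces arise in the same way. We forbid some outcomes in some contexts, that is, we set some coordinates $p_{v.a}$ to zero. The resulting face is the convex hull of the tables of the responses that obey these restrictions. We call the vertices and edges of $\Gamma$ its *items*.

### 4.1 Embedding Stable Set Polytopes

**Theorem 9 (Embedding).** Let $\Gamma$ be a 3-colorable graph with maximum degree at most $\Delta$, where $\Delta\geq1$. Suppose it has $m$ items, with $1\le m\le2^w/(16\beta\Delta)^3$. Then $\operatorname{STAB}(\Gamma)$ is a projection of a face of $P_G$.

Each vertex will own a set of contexts that all carry the same bit. Each edge will own a context that prevents its two endpoints from both carrying $1$. The difficulty is that this must work for every pattern of arcs within $V_B$.

*Proof.* **Step 1: choosing the variables.** Let $j^*$ attain the width, and put $S=S_{j^*}$. Among the indices $k\in B$ with $|A_k|\ge|A_{j^*}|$, choose a minimal nonempty set $J$ such that $\bigcap_{k\in J}A_k=S$. Put $b=|J|$. Then $|A_j\setminus S|\ge w$ for every $j\in J$. The hypothesis gives $w\ge12$, so $b\ge2$.

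By minimality, each $k\in J$ has a *private index*: an element of $A$ that lies outside $A_k$ but in every other $A_j$, $j\in J$. If $j\in J$ has the smallest $|A_j|$, then $S_j\subseteq S$, and so
$$b-1\le|A_j\setminus S|\le|A_j\setminus S_j|\le w.$$
Hence $b\le\beta$.

**Step 2: separating the colors.** We choose a set $A^0$ with $S\subseteq A^0\subseteq A$, and strings $y^1,y^2,y^3,y^{12},y^{13},y^{23}\in\{0,1\}^{A^0}$, with two properties.

- (i) For each $j\in J$, the restrictions of $y^1,y^2,y^3$ to $A_j\cap A^0$ are distinct.
- (ii) For $s<t$ and $i\in\{s,t\}$, there is exactly one $j\in J$ such that $y^{st}$ and $y^i$ agree on $A_j\cap A^0$.

All six strings are zero on $S$.

If $b\ge3$, let $A^0\setminus S$ consist of private indices of three members of $J$. On these coordinates, let $y^1,y^2,y^3$ be the unit vectors and let $y^{st}=0$.

If $b=2$, the two sets $A_j\setminus S$ are disjoint. Let $A^0\setminus S$ consist of two indices from each. Fix distinct $\omega_1,\omega_2,\omega_3\in\{0,1\}^2$, and put $y^s=(\omega_s,\omega_s)$ and $y^{st}=(\omega_s,\omega_t)$. Properties (i) and (ii) hold in both cases.

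Put $A^1=A\setminus A^0$ and $A_j^1=A_j\cap A^1$. Then $|A^1_j|\ge w-3$ for $j\in J$, and $\bigcap_{j\in J}A_j^1=\emptyset$. We write contexts as $(y,x)\in\{0,1\}^{A^0}\times\{0,1\}^{A^1}$.

**Step 3: carrying a bit.** For a bit $\theta$, define the outcome $g(x,\theta)$ by
$$g_j(x,\theta)=\theta\oplus\bigoplus_{i\in A_j^1}x_i\quad(j\in J),\qquad g_j(x,\theta)=0\quad(j\in B\setminus J).$$
For $k\in J$, let $D_k$ be the set of $i\in A^1$ for which $k$ is the least member of $J$ with $i\notin A_k$. These blocks partition $A^1$. Call $x$ and $x'$ *neighbors* if they differ in an odd number of coordinates, all within one block.

*Claim.* If $x$ and $x'$ are neighbors, $F((y,x),r)=g(x,\theta)$ and $F((y,x'),r)=g(x',\theta')$, then $\theta=\theta'$.

Suppose $\theta\ne\theta'$, and let $D_k$ be the block in which $x$ and $x'$ differ. For $j\in J$ with $j<k$, we have $D_k\subseteq A_j^1$. Both the parity and the bit change, so $V_j$ has the same value in the two contexts. The variables indexed by $B\setminus J$ are zero in both. The two contexts also agree on $A_k$. Thus all parents of $V_k$ have the same values in both contexts. But $g_k(x,\theta)\ne g_k(x',\theta')$, a contradiction. This proves the claim.

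**Step 4: placing the graph.** We join random points by paths that correct one block at a time, as in hypercube routing (Valiant and Brebner, 1981). Give each item $o$ an independent uniform point $x_o\in\{0,1\}^{A^1}$.

For an edge $e$ with endpoint $u$, move from $x_u$ to $x_e$ by overwriting the nonempty blocks in order. Before overwriting a block, also record the current point with one fixed coordinate of that block flipped. The recorded point is a neighbor of the current point, and one of the two is a neighbor of the next point.

Let $\Pi_u$ consist of $x_u$ and all points visited or recorded for the edges at $u$. Put $\Pi_e=\{x_e\}$. Each $\Pi_u$ is connected under the neighbor relation. Each $\Pi_o$ is given by a list of at most $1+2b\Delta\le3b\Delta$ random points, each of which is uniformly distributed.

Call two distinct items *related* if they are adjacent vertices, or an edge and one of its endpoints. The lists of unrelated items $o,o'$ depend on disjoint sets of the independent points. Consider the event that some point of $\Pi_o$ and some point of $\Pi_{o'}$ agree on some $A_j^1$, $j\in J$. Its probability is at most
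$$\eta=b\,(3b\Delta)^2\,2^{3-w}=72\,b^3\Delta^22^{-w}.$$
This event depends on at most $2(\Delta+1)$ of the independent points. Each of those affects at most three items, and each item occurs in fewer than $m$ events. So the event is mutually independent of all but at most $D=12\Delta m$ of the others. We have
$$4\eta D=3456\,b^3\Delta^3m\,2^{-w}\le1.$$
By the local lemma, we can fix the points so that none of these events occurs.

Let $\kappa$ be a proper 3-coloring of $\Gamma$. A vertex $u$ owns the contexts $C_u=\{(y^{\kappa(u)},x):x\in\Pi_u\}$. An edge $e$ whose endpoints have colors $s<t$ owns the context $a_e=(y^{st},x_e)$.

For an endpoint $u$ of $e$, let $k(e,u)$ be the unique $j\in J$ for which $a_e$ agrees on $A_j$ with $(y^{\kappa(u)},x_e)\in C_u$. It exists by (ii), and the two endpoints give different indices by (i). We obtain the following separation property.

> $(\ast)$ If contexts owned by two distinct items agree on $A_j$, where $j\in J$, then the items are an edge $e$ and an endpoint $u$ of $e$, and $j=k(e,u)$.

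Indeed, unrelated items are excluded by the choice of points, and adjacent vertices are excluded by (i). Property (ii) then determines $j$.

**Step 5: the face.** Impose the following restrictions.

- In each context $(y,x)\in C_u$, the outcome is $g(x,0)$ or $g(x,1)$.
- For each edge $e=uu'$, the outcome at $a_e$ is different from $g(x_e,1)$, but agrees with it outside the coordinates $k(e,u)$ and $k(e,u')$.

Let $r$ obey these restrictions. By Step 3, there is a single bit $\theta_u$ such that the outcome is $g(x,\theta_u)$ throughout $C_u$. This bit is a coordinate of $\chi(r)$, namely the one for outcome $g(x_u,1)$ and context $(y^{\kappa(u)},x_u)$. We project onto these coordinates. It remains to show that the vectors $\theta$ that occur are exactly the stable sets of $\Gamma$.

Suppose $\theta_u=\theta_{u'}=1$ for an edge $e=uu'$. Let $k$ be the least coordinate in which $F(a_e,r)$ differs from $g(x_e,1)$. By symmetry, assume $k=k(e,u)$. The context $(y^{\kappa(u)},x_e)$ has outcome $g(x_e,1)$ and agrees with $a_e$ on $A_k$. So $V_k$ takes different values in two contexts in which its parents take the same values. This is impossible, and hence $\theta$ is stable.

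Conversely, let $\theta$ be stable. For $j\in J$, let $\psi_j(a_{A_j})=\theta_u$ if $a$ agrees on $A_j$ with a context in some $C_u$, and let $\psi_j(a_{A_j})=1$ otherwise. This is well defined by $(\ast)$. Consider the response that ignores all parents in $V_B$ and has
$$f_j=\psi_j(a_{A_j})\oplus\bigoplus_{i\in A_j^1}a_i\quad(j\in J),\qquad f_j=0\quad(j\in B\setminus J).$$
It produces $g(x,\theta_u)$ on $C_u$. At $a_e$, where $e=uu'$, property $(\ast)$ shows that $\psi_j$ equals $\theta_u$ for $j=k(e,u)$, equals $\theta_{u'}$ for $j=k(e,u')$, and equals $1$ for every other $j\in J$. One of $\theta_u,\theta_{u'}$ is zero, so the restriction at $a_e$ holds. ∎

*Proof of the lower bound in Theorem 4.* Take the constants $\Delta,m_0,\gamma_0$ of Lemma 14, and put $m=\lfloor2^w/(16\beta\Delta)^3\rfloor$. If $m\ge m_0$, Theorem 9 and Lemma 14 give $\operatorname{xc}(P_G)\ge2^{\gamma_0m}$. Otherwise $2^w/\beta^3$ is bounded by a constant. In that case it suffices that $\operatorname{xc}(P_G)\ge2$, which holds because $P_G$ is bounded and is not a point. A small enough $\gamma$ covers both cases. ∎

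Lemma 14 also covers semidefinite lifts, so the same lower bound holds for exact semidefinite formulations.

### 4.2 Dependence on the In-Degree

**Theorem 10.** For all $w\ge0$ and $d\ge1$, there is a graph with these parameters and $n=3w+2d+2$ such that $\log_2\operatorname{size}(G,\mathcal Q)=\Theta(2^{w+d})$ for every query.

*Proof.* Take context blocks $Z_0,Z_1,Z_2$ with $w+d$, $w$ and $w$ bits. Add a block $T$ of $d$ variables, each having all context variables as parents. For $i=1,2$, add a variable $Y_i$ with parents $Z_i$ and $T$. Here $\ell=2^{w+d+1}$, so Theorem 8 gives the upper bound.

Let $\Gamma$ have at most $2^{w+d}$ items. Give each item its own value of $Z_0$, and each vertex $u$ its own pair $(z_u,t_u)\in\{0,1\}^w\times\{0,1\}^d$.

- The context of a vertex $u$ has $Z_1=Z_2=z_u$. There, require $T=t_u$ and $Y_1=Y_2$. Call this common value $\theta_u$.
- The context of an edge $uu'$ has $Z_1=z_u$ and $Z_2=z_{u'}$. There, require $(T,Y_1)=(t_u,0)$ or $(T,Y_2)=(t_{u'},0)$.

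The first condition gives $f_{Y_1}(z_u,t_u)=f_{Y_2}(z_u,t_u)=\theta_u$. Since $T$ can be any function of the context, the second can be met exactly when $\theta_u\theta_{u'}=0$. Each $\theta_u$ is a linear function of the table, so this face projects onto $\operatorname{STAB}(\Gamma)$. Lemma 14 gives the lower bound. ∎

## 5 Bounds with Compatible Data

An exact formulation must detect incompatible data, as the pruned LP does. One might hope for a much smaller LP when compatibility is promised. For instrumented treatments, the lower bound survives this promise.

**Theorem 11.** Let $\mathcal Q=\mathbb P(Y(V_I=q_I)=1\mid V_A=q_A)$, with $I\ne\emptyset$. Suppose that

1. the parents of $Y$ are exactly $V_I$;
2. each variable in $V_I$ has all of $V_A$ among its parents; and
3. no variable outside $V_I\cup\{Y\}$ has a parent in $V_I\cup\{Y\}$.

Put $k=\min\{|A|,|I|\}$. Then every formulation that has value $\alpha_L$ on all of $P_G$ has size at least
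$$\max\big\{2^{\gamma2^w/\beta^3},\ 2^{\gamma2^k}\big\}-2^n,$$
where $\gamma>0$ is an absolute constant.

The proof hides an arbitrary table inside compatible data, in such a way that $\alpha_L$ reveals whether the hidden table is compatible.

*Proof.* Call an outcome *treated* if $v_I=q_I$. Let $\mathcal T$ be the set of conditional distributions with no mass on treated outcomes, and let $P^\circ=P_G\cap\mathcal T$. Let $G'$ be $G$ without $V_I$ and $Y$, and let $R'$ be its set of responses. Extend each $\rho\in R'$ to $\rho^+\in R$ by the constant functions $V_I=q_I$ and $Y=1$.

For an untreated outcome $v$, let $\rho_v\in R'$ be the constant response that agrees with $v$. Let $r_{a,v}$ extend $\rho_v$ as follows. The treatments equal $v_I$ in context $a$ and $q_I$ elsewhere, and $f_Y(v_I)=v_Y$, $f_Y(q_I)=1$. Thus $r_{a,v}$ produces $v$ at $a$, and the same outcome as $\rho_v^+$ in every other context.

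For $p\in\mathcal T$, define the affine map
$$\Phi(p)=\varepsilon\Big(\sum_{a,v}p_{v.a}\,\chi(r_{a,v})+\sum_{\rho\in R'}\chi(\rho^+)\Big),\qquad\varepsilon=\frac1{2^{|A|}+|R'|}.$$
Then $\Phi(p)\in P_G$. Its untreated part is $\varepsilon p$. In each context its treated outcomes have total mass $1-\varepsilon$, and all of them have $Y=1$. We claim that
$$\alpha_L(\Phi(p))\le1-\varepsilon\iff p\in P^\circ.\tag{5}$$

Suppose $\mu$ reproduces $\Phi(p)$ and gives the event $\{f_Y(q_I)=1\}$ probability at most $1-\varepsilon$. For each $a$, the event of being treated at $a$ has probability $1-\varepsilon$ and is almost surely contained in that event. So the two events coincide almost surely, for every $a$. Conditioning $\mu$ on $f_Y(q_I)=0$ therefore reproduces $p$.

Conversely, suppose $p=\sum_r\mu_r\chi(r)$ is a convex combination. The responses involved are never treated, so we may take $f_Y(q_I)=0$ in each. Let $\mu'$ be the marginal of $\mu$ on $R'$. By condition 3, overwriting $(V_I,Y)$ by $(q_I,1)$ turns the table $p$ into $\sum_\rho\mu'_\rho\chi(\rho^+)$. Hence
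$$\Phi(p)=\varepsilon\Big(\sum_r\mu_r\chi(r)+\sum_{a,v}p_{v.a}\,\chi(\rho_v^+)+\sum_\rho(1-\mu'_\rho)\chi(\rho^+)\Big).$$
This is a feasible solution of (1) with value $1-\varepsilon$, which proves (5).

Now substitute $\Phi(p)$ into a formulation of size $s$. Add the constraints $p\in\mathcal T$, and require the objective to be at most $1-\varepsilon$. By (5), the result projects onto $P^\circ$. So $\operatorname{xc}(P^\circ)\le s+2^n$.

It remains to bound $\operatorname{xc}(P^\circ)$ from below. The bounds are trivial when $w$ or $k$, respectively, is below a constant.

First, $P^\circ$ projects onto $P_{G'}$. Deleting variables with $A_j=A$ or $A_j=\emptyset$ does not change the width. So the bound on $\operatorname{xc}(P_{G'})$ from Section 4.1 gives the first term.

Second, let $\Gamma$ have fewer than $2^k$ items. Give each item its own context, and each vertex $u$ its own treatment value $t_u\ne q_I$. In the context of $u$, require $V_I=t_u$. In the context of an edge $uu'$, require $V_I\in\{t_u,t_{u'}\}$ and $Y=0$. The possible vectors $(f_Y(t_u))_u$ are exactly the stable sets, and they can be read from the vertex contexts. So a face of $P^\circ$ projects onto $\operatorname{STAB}(\Gamma)$, and Lemma 14 gives the second term. ∎

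**Corollary 12.** Consider the instrumental variable graph $Z\to T\to Y$, with categorical $Z$ and $T$ and binary $Y$. Given the full data table, computing the sharp lower bound on $\mathbb P(Y(t)=1)$ is NP-hard, even if the table is promised to be compatible.

*Proof.* Given a graph $\Gamma$ with at least one edge and a rational $\lambda\in(0,1/2]$, use the contexts in the last paragraph of the preceding proof, with $|A|=|I|$ as small as possible. In the context of $u$, let $T=t_u$ and $\mathbb P(Y=1)=\lambda$. In the context of $uu'$, give $(t_u,0)$ and $(t_{u'},0)$ probability $1/2$ each. Let unused contexts copy a vertex context. Call this table $p$.

If $p\in P^\circ$, then $\lambda\mathbf 1\in\operatorname{STAB}(\Gamma)$. Conversely, take a random stable set with all marginals equal to $\lambda$, and let $f_Y$ be its indicator. At each edge, choose uniformly among the endpoints outside the set. Each endpoint is chosen with probability $\lambda+(1-2\lambda)/2=1/2$, so $p\in P^\circ$.

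The table $\Phi(p)$ is computable in polynomial time, since here $|R'|=1$. By (5), its lower bound decides whether $\lambda\mathbf 1\in\operatorname{STAB}(\Gamma)$, that is, whether the fractional chromatic number of $\Gamma$ is at most $1/\lambda$. Binary search then computes that number, which is NP-hard (Grötschel et al., 1981). ∎

## 6 Dual Integrality

Shridharan and Iyengar (2023, Section 6.3) conjecture that the duals of their pruned LPs have optimal solutions with entries in $\{-1,0,1\}$. The dual objective is $\sum p_{v.a}\lambda_{v.a}$, so this would make both bounds integer combinations of the data.

**Theorem 13.** There is a problem with seven binary variables in which every $p_{v.a}$ is a multiple of $1/3$ and $\alpha_L=1/2$. Hence the conjecture is false.

*Proof.* Let $Z$ and $T$ take values in $\{0,1,2,3\}$, each encoded by two bits. The context is $Z$, and the arcs are $Z\to X\to Y$ and $Z\to T\to M$. The query is $\mathbb P(Y(X=1)=1\mid Z=0)$. Write outcomes as $(X,T,M,Y)$.

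- In context $0$, the outcomes $(0,i,0,0)$, $i=1,2,3$, have probability $1/3$ each.
- In context $z\ne0$, the outcome $(1,z,1,1)$ has probability $1/3$, and $(0,0,0,0)$ has probability $2/3$.

Let $E_z$ be the event that the response produces $(1,z,1,1)$ in context $z$. It implies $f_Y(1)=1$ and $f_M(z)=1$. By the data in context $0$, almost surely $f_M(i)=0$ for some $i\ne0$. So at most two of $E_1,E_2,E_3$ occur, and
$$1=\sum_{z=1}^3\mathbb P(E_z)\le2\,\mathbb P(f_Y(1)=1).$$

For equality, give mass $1/6$ to each of two responses for every $i\in\{1,2,3\}$. Both produce $(0,i,0,0)$ in context $0$. The first has $Y=X$ and $M=\mathbf 1\{T\notin\{0,i\}\}$. It produces $(0,0,0,0)$ in context $i$, and $(1,z,1,1)$ in the other two contexts $z$. The second has $X$, $M$ and $Y$ identically zero, and $T=0$ in all nonzero contexts. This mixture reproduces the data and has value $1/2$. ∎

The complementary query has $\alpha_U=1/2$, so the conjecture also fails for the upper bound.

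## 7 Conclusion

The context width determines the double logarithm of the least size of an exact LP, up to an additive $d+O(\log n)$. The flow LP attains this size, and the dependence on $w+d$ cannot be improved in general.

Two questions remain open. One is to close the gap of $d$ in (3) for each individual graph. The other is to classify all queries under the promise of compatible data. Theorem 11 treats instrumented treatments, but some queries, such as those that are identified, are easy on graphs of any width.

## Appendix: Basic Results

The extension complexity $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities, with equations free, in a polyhedron that has $P$ as an affine image. The semidefinite version uses a linear matrix inequality and counts its order. Neither quantity increases on passing to a face or an affine image. The polytope $\operatorname{STAB}(\Gamma)$ is the convex hull of the indicator vectors of the stable sets of $\Gamma$.

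**Local lemma** (Erdős and Lovász, 1975). Suppose each of finitely many events has probability at most $\eta$ and is mutually independent of all but at most $D\ge1$ of the others. If $4\eta D\le1$, then with positive probability none of them occurs.

**Sparse stable set polytopes** (Pelleriti and Pokutta, 2026, Main Theorem 4). There are constants $c>0$ and $\Delta\ge2$ such that, for every sufficiently large $N$, some graph on $N$ vertices with maximum degree at most $\Delta$ has a stable set polytope whose linear and semidefinite extension complexities are at least $\exp(cN)$.

**Lemma 14.** There are constants $\Delta,m_0\geq 1$ and $\gamma_0>0$ with the following property. For every $m\ge m_0$, some 3-colorable graph with maximum degree at most $\Delta$ and at most $m$ items has a stable set polytope whose linear and semidefinite extension complexities are at least $2^{\gamma_0m}$.

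*Proof.* We use a standard subdivision argument (see Avis and Tiwary, 2015). Take the graph above with $N=\lfloor m/(1+3\Delta)\rfloor$. Replace each edge $uu'$ by a path $u,s,s',u'$. The result has at most $N+5\Delta N/2\le m$ items. It is 3-colored by the classes of old vertices, vertices $s$ and vertices $s'$.

Consider the face on which exactly one of $s,s'$ is chosen for every old edge. A set of old vertices extends to a stable set on this face exactly when it contains no old edge. So the face projects onto the original stable set polytope. ∎

The result of Pelleriti and Pokutta is a recent preprint. One can use instead the bound $2^{\Omega(N/\log N)}$ of Göös et al. (2018) for LPs and bounded-degree graphs. Our lower bounds for LPs then lose a logarithmic factor in the exponent, and (3) holds with $4\log_2(w+1)$ in place of $3\log_2(w+1)$.
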